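\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title{Sparse Array Source Enumeration With Unequal Powers: The Exact Dynamic Range of MDLgap and a Single-Snapshot Wideband Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The MDLgap criterion of Liu and Buck counts more sources than sensors from the augmented covariance matrix of a sparse array. It is known to be consistent when the signal eigenvalues are equal, and the dynamic range it tolerates was left as an open problem. This paper solves that problem. Every scene has a critical signal-to-noise ratio (SNR), and MDLgap is consistent exactly above it. We find the sharp dynamic range below which every scene is counted consistently, and the sharp range beyond which none is. The range guaranteed at all SNRs is less than 1.4~dB. We then propose a wideband criterion with no dynamic range limit. It is strongly consistent for unknown source spectra as the time-bandwidth product grows, even with one snapshot per frequency bin. For a fixed array, the time-bandwidth product it needs is minimax optimal in source power, separation and error probability, up to a constant factor.
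\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{inimum} redundancy, coprime and nested arrays measure the spatial correlation of a field at lags $0,\dots,P-1$ with far fewer than $P$ sensors \cite{MRA,CSA,Nested}. Arranging these correlations in a Toeplitz augmented covariance matrix (ACM) allows up to $P-1$ uncorrelated sources to be localized \cite{Pillai,LiuPP}, once their number is known. Liu and Buck estimate that number with MDLgap, the first difference of the minimum description length (MDL) criterion \cite{LB,LB2}. Assuming that the ACM converges to the covariance of a fully populated array, they proved that MDLgap does not over-estimate in the large snapshot limit, and that it is consistent when all signal eigenvalues are equal \cite[Sec.~III-D]{LB}. Equal eigenvalues are exceptional, because the eigenvalues depend on the source directions as well as the powers. They asked what dynamic range MDLgap can tolerate.

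Earlier work does not answer this question, nor the related one of whether frequency bins can replace snapshots. For a narrowband sample covariance matrix, information criteria with suitable penalties are consistent at any source powers \cite{WK,ZKB}. Other co-array enumerators appear in \cite{Cheng,Han}, and finite snapshot bounds for co-array localization in \cite{Sarangi}. Wideband methods commonly average a criterion over bins \cite{Han}, or approximate the frequency dependence of the signal subspace \cite{WangKaveh,Selva,LB2}. Sharp orders are known for counting closely spaced spectral lines in bounded noise \cite{LiuZhang,Positive}, and recent work treats Gaussian noise \cite{Wen} and Gaussian mixtures \cite{Gassiat}. In those models each source has one unknown amplitude or weight, whereas a wideband source has an unknown power in every bin. We know of no earlier consistency proof that allows more sources than sensors, unrestricted spectra and a bounded number of snapshots.

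Section~\ref{sec:gap} replaces the equal eigenvalue hypothesis by a necessary and sufficient condition. With $D\ge2$ sources and $Q=P-D$, the largest eigenvalue dynamic range that guarantees consistency at every SNR is
\begin{equation}\label{rho0}
\rho_0=\frac{1+\sqrt{Q(Q+2)}}{Q+1}\le\frac{1+\sqrt3}{2}.
\end{equation}
At high SNR the guaranteed range grows by $Q/(P-1)$~dB per dB of SNR. Section~\ref{sec:new} removes both the dynamic range limit and the need for many snapshots, using a criterion that fits common directions to all bins, and proves a matching lower bound. The price is a search over directions in place of an eigendecomposition.

\section{Problem Formulation}

\subsection{Wideband Signal Model}

Consider $N$ sensors at distinct integer positions $d_1,\dots,d_N$, measured in half wavelengths at a design frequency $f_0$. There are $D$ planewaves with directional cosines $u_i\in[-1,1]$. We observe $L$ snapshots in each of $M$ bins, with normalized frequencies $\alpha_m=f_m/f_0>0$. The snapshots $\mathbf x_{l,m}\sim CN(\mathbf 0,\bm\Sigma_m)$ are independent, with $[\bm\Sigma_m]_{n,n'}=r_m(d_n-d_{n'})$ and
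\[
r_m(k)=\sum_{i=1}^D\sigma_{i,m}^2e^{-j\pi\alpha_mku_i}+\sigma_{0,m}^2\,1_{\{k=0\}}.
\]
The source powers $\sigma_{i,m}^2\ge0$ and noise powers $\sigma_{0,m}^2>0$ are unknown. A choice of directions and powers is called a \emph{scene}.

Let $\eta(k)$ count the ordered sensor pairs with $d_n-d_{n'}=k$, and suppose $\eta(k)\ge1$ for $|k|<P$. Lag redundancy averaging forms
\[
\hat r_m(k)=\frac1{L\eta(k)}\sum_{l=1}^L\sum_{d_n-d_{n'}=k}[\mathbf x_{l,m}]_n[\mathbf x_{l,m}]_{n'}^*.
\]
The ACM of bin $m$ is $\hat{\mathbf R}_m=[\hat r_m(k-k')]_{k,k'=0}^{P-1}$. Its mean is
\begin{equation}\label{R}
\mathbf R_m=\sum_{i=1}^D\sigma_{i,m}^2\mathbf a_m(u_i)\mathbf a_m^H(u_i)+\sigma_{0,m}^2\mathbf I,
\end{equation}
where $\mathbf a_m(u)=(e^{-j\pi\alpha_mku})_{k=0}^{P-1}$.

\subsection{MDLgap Source Enumeration Approach}

Let $\lambda_1\ge\dots\ge\lambda_P$ be the eigenvalue magnitudes of an ACM, and let $a_q$ be the mean of $\lambda_{q+1},\dots,\lambda_P$. The estimate $\hat D_{\rm gap}$ of \cite{LB} minimizes
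\[
\text{MDLgap}(q)=-G_q+\frac{P-q+1/2}{L}\log L
\]
over $1\le q\le P-1$. Here, with $k=P-q$,
\begin{align}
G_q&=\log\frac{a_{q-1}^{k+1}}{\lambda_qa_q^k}=\varphi_k(\lambda_q/a_q),\label{G}\\
\varphi_k(x)&=(k+1)\log\frac{k+x}{k+1}-\log x.\nonumber
\end{align}
Since $\varphi_k'(x)=k(x-1)/(x(k+x))$, the function $\varphi_k$ increases strictly from $0$ to $\infty$ on $[1,\infty)$.

We call MDLgap \emph{consistent} if, with probability 1, $\hat D_{\rm gap}=D$ for all large $L$. Whenever we show that it is inconsistent, even its error probability fails to tend to zero.

\section{Consistency of MDLgap for Unequal Signal Eigenvalues}\label{sec:gap}

This section uses one bin with $\alpha_1=1$ and drops the bin index. Except at exact ties, the proofs use only almost sure convergence of the ACM to a matrix of the form (\ref{R}), which is the premise of \cite{LB}.

Assume $1\le D\le P-1$, positive powers, and directions distinct modulo 2. As $G_q$ is scale invariant, take $\sigma_0^2=1$. The eigenvalues of $\mathbf R$ can then be written
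\[
\ell_i=1+sv_i,\qquad v_1\ge\dots\ge v_D=1,
\]
with $v_i=0$ for $i>D$. We call $s>0$ the SNR, $(v_i)$ the \emph{profile}, and $v_1$ the \emph{dynamic range}. Changing the noise level changes $s$ but not the profile. Every profile and SNR occurs in some scene: the directions $u_i=-1+2i/P$ have orthogonal steering vectors, so it suffices to take $\sigma_i^2=sv_i/P$.

\subsection{Critical SNR of a Scene}

Let $g_q(s)$ be the value of (\ref{G}) at the eigenvalues $\ell_i$. Recall that $Q=P-D$, and put
\[
\nu_q=\frac1k\sum_{i>q}v_i,\qquad
C_q=\frac{(Q+1)k}{Q(k+1)}(v_q-\nu_q)^2,
\]
again with $k=P-q$.

\begin{lemma}\label{lem:mono}
For $q<D$, the ratio $g_q(s)/g_D(s)$ has a strictly negative derivative on $(0,\infty)$. It tends to $C_q$ as $s\to0$ and to $0$ as $s\to\infty$.
\end{lemma}

\begin{IEEEproof}
We have
\begin{align*}
g_q(s)={}&(k+1)\log(1+\nu_{q-1}s)\\
&-k\log(1+\nu_qs)-\log(1+v_qs).
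\end{align*}
Differentiating and using $(k+1)\nu_{q-1}=k\nu_q+v_q$ gives
\[
g_q'(s)=\frac{k}{k+1}\cdot
\frac{(v_q-\nu_q)^2s}{(1+\nu_{q-1}s)(1+\nu_qs)(1+v_qs)}.
\]
This is positive for $q\le D$. Since $\nu_D=0$ and $\nu_{D-1}=1/(Q+1)$,
\[
\frac{g_q'(s)}{g_D'(s)}=\frac{C_q}{1+\nu_{q-1}s}\cdot
\frac{1+s/(Q+1)}{1+\nu_qs}\cdot\frac{1+s}{1+v_qs}.
\]
For $q<D$ we have $\nu_q\ge1/(Q+1)$ and $v_q\ge1$. The last two factors are therefore nonincreasing, and the product decreases strictly from $C_q$ to $0$.

Because $g_q(0)=g_D(0)=0$, the ratio $g_q/g_D$ is the average of $g_q'/g_D'$ over $(0,s)$ with weight $g_D'$. It thus exceeds $g_q'(s)/g_D'(s)$, which says that its derivative is negative. Both limits follow from l'H\^opital's rule, as $g_D(s)=\varphi_Q(1+s)\to\infty$.
\end{IEEEproof}

Set $s_c=0$ if $C_q\le1$ for all $q<D$. Otherwise let $s_c$ be the unique solution of $\max_{q<D}g_q(s)/g_D(s)=1$.

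\begin{theorem}\label{thm:scene}
MDLgap is consistent if and only if $s>s_c$, or equivalently $g_q(s)<g_D(s)$ for all $q<D$. If $s<s_c$, then with probability 1 it under-estimates for all large $L$.
\end{theorem}

\begin{IEEEproof}
The two conditions are equivalent by Lemma~\ref{lem:mono}. The strong law gives $\hat{\mathbf R}\to\mathbf R$, so $\text{MDLgap}(q)\to-g_q(s)$ almost surely.

\textit{Case 1: Over-estimation.} As observed in \cite{LB}, $g_q=0<g_D$ for $q>D$. These orders are eventually rejected.

\textit{Case 2: Under-estimation.} If $s>s_c$, then $D$ is the unique maximizer of $g_q$. If $s<s_c$, then some $q<D$ has $g_q>g_D$, so $D$ is eventually rejected as well.

\textit{Case 3: A tie.} Let $s=s_c>0$, and choose $q<D$ with $g_q=g_D$. Write $\Phi(\mathbf X)$ for $G_q-G_D$ evaluated at a Hermitian matrix $\mathbf X$. The matrix $\mathbf R+t\mathbf I$ has the same profile and SNR $s/(1+t)$. Lemma~\ref{lem:mono} therefore gives $c>0$ with $\Phi(\mathbf R+t\mathbf I)\ge2ct$ for small $t>0$. By Weyl's inequality $\Phi$ is Lipschitz near $\mathbf R$. Hence, for some $c'>0$ and all large $L$,
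\[
\|\sqrt L(\hat{\mathbf R}-\mathbf R)-\mathbf I\|<c'
\ \Longrightarrow\ \Phi(\hat{\mathbf R})\ge c/\sqrt L.
\]
Since $\bm\Sigma$ is positive definite, the Gaussian limit of the scaled sample covariance error has full support on the Hermitian matrices. Lag averaging maps these linearly onto the Hermitian Toeplitz matrices. The event on the left thus has a positive limiting probability. The penalties differ by only $O(L^{-1}\log L)$, so on this event $q$ is preferred to $D$ for large $L$.
\end{IEEEproof}

For equal signal eigenvalues, $C_q=Q(Q+1)/(k(k+1))<1$ for all $q<D$. Thus $s_c=0$, which recovers the theorem of \cite{LB}.

\subsection{Sharp Dynamic Range}

Let $D\ge2$. For $k\ge Q$, let $x_k>1$ solve $\varphi_k(x_k)=\varphi_Q(1+s)$, so that $x_Q=1+s$. For $1\le w\le D-1$ define
\begin{align}
\rho_w(s)&=\frac1s\Big[\Big(1+\frac{ws}{Q+w}\Big)x_{Q+w}-1\Big],\label{rhow}\\
\rho_-(s)&=\min\{\rho_1(s),\rho_{D-1}(s)\},\nonumber\\
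\rho_+(s)&=\frac1s\Big[x_{P-1}\prod_{k=Q}^{P-2}\frac{k+x_k}{k+1}-1\Big].\nonumber
\end{align}

\begin{theorem}\label{thm:range}
Consider the scenes with $D$ sources and SNR $s$, and let $\rho\ge1$.

(a) MDLgap is consistent for all such scenes with $v_1\le\rho$ if and only if $\rho<\rho_-(s)$.

(b) It is inconsistent for all such scenes with $v_1\ge\rho$ if and only if $\rho\ge\rho_+(s)$.

(c) The function $\rho_-$ is strictly increasing and tends to $\rho_0$ in (\ref{rho0}) as $s\to0$. Thus $v_1\le\rho$ guarantees consistency at every SNR if and only if $\rho\le\rho_0$. As $s\to\infty$,
\begin{equation}\label{high}
\rho_-(s)\sim\frac{D-1}{P-1}\left(\frac{P^Ps^Q}{(Q+1)^{Q+1}}\right)^{1/(P-1)}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
\textit{Part (a).} Consider the two-level profile with $D-w$ entries equal to $\rho$ and $w$ entries equal to 1. With $k=Q+w$, its value of $g_{D-w}$ is
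\[
\Gamma_w(\rho,s)=\varphi_k\Big(\frac{1+\rho s}{1+ws/k}\Big).
\]
This increases strictly in $\rho\ge1$. The equal eigenvalue case gives
\begin{equation}\label{equal}
\Gamma_w(1,s)<g_D(s).
\end{equation}
Hence $\rho_w(s)>1$, and it is the point where $\Gamma_w$ reaches $g_D$. If $\rho\ge\rho_-$, the two-level profile with $w=1$ or $w=D-1$ is inconsistent by Theorem~\ref{thm:scene}.

Conversely, any profile with $v_1\le\rho$ has $\nu_{D-w}\ge w/k$, so $g_{D-w}\le\Gamma_w(\rho,s)$. It remains to show, for $\rho>1$, that $\Gamma_w$ is largest at $w=1$ or $w=D-1$. Put
\[
X=\frac{1+\rho s}{1+s},\qquad b=\frac{Qs}{1+s}\in(0,Q).
\]
Then $\Gamma_w=F(Q+w)$, where for real $k>b$
\[
F(k)=(k+1)\log\frac{k-b+X}{k+1}-k\log\frac{k-b}{k}-\log X.
\]
Differentiation shows that $F'(k)\to0$ as $k\to\infty$, and
\[
F''(k)=\frac{b^2}{k(k-b)^2}-\frac{(X-1-b)^2}{(k+1)(k-b+X)^2}.
\]
Thus $F''$ has the sign of
\[
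b^2\Big(1+\frac1k\Big)\Big(1+\frac X{k-b}\Big)^2-(X-1-b)^2,
\]
which decreases strictly from $+\infty$. If it stays positive, then $F'<0$ everywhere. Otherwise $F'$ first increases and then decreases to zero, and it is positive while decreasing. In both cases $F'$ changes sign at most once, from negative to positive. The maximum of $F$ on $[Q+1,P-1]$ is therefore at an endpoint.

\textit{Part (b).} Compute $a_q$ from the ensemble eigenvalues. Then $a_D=1$, $\ell_D/a_D=x_Q$, and
\begin{equation}\label{rec}
\frac{a_{q-1}}{a_q}=\frac{k+\ell_q/a_q}{k+1},\qquad k=P-q.
\end{equation}
By Theorem~\ref{thm:scene}, consistency is equivalent to $\ell_q/a_q<x_{P-q}$ for all $q<D$. Multiplying (\ref{rec}) over $2\le q\le D$ shows that it implies $\ell_1<x_{P-1}a_1\le1+s\rho_+$.

For sharpness, define $\ell_{D-1},\dots,\ell_1$ successively by $\ell_q=x_{P-q}a_q$, which gives $v_1=\rho_+$. These values are strictly ordered. Indeed, (\ref{equal}) with $w=1$ and $(Q,s)$ replaced by $(k-1,x-1)$ reads
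\[
\varphi_k\Big(\frac{kx}{k-1+x}\Big)<\varphi_{k-1}(x),\qquad x>1.
\]
At $x=x_{k-1}$ this says $\ell_{q+1}/a_q<x_k=\ell_q/a_q$. Now repeat the construction with each $x_k$, $k>Q$, slightly reduced. The ordering persists, the resulting profile is consistent, and $v_1$ is arbitrarily close to $\rho_+$.

\textit{Part (c).} The ratio $\Gamma_w(\rho,s)/g_D(s)$ increases strictly in $\rho$, and by Lemma~\ref{lem:mono} it decreases strictly to zero in $s$. Hence $\rho_w(s)$ increases strictly to infinity. Its limit as $s\to0$ is the value of $\rho$ at which $C_{D-w}=1$, namely
\[
1-\frac Qk+\sqrt{\frac Q{Q+1}\Big(1+\frac1k\Big)}.
\]
The derivative of this expression with respect to $1/k$ is at most $-Q+1/2<0$. It is therefore smallest at $k=Q+1$, where it equals $\rho_0$.

As $s\to\infty$, uniformly in $\rho\ge1$,
\begin{align*}
\Gamma_w&=(k+1)\log\frac{w+\rho}{k+1}-k\log\frac wk-\log\rho+O(1/s),\\
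g_D&=Q\log s-(Q+1)\log(Q+1)+O(1/s).
\end{align*}
Equating these and using $\rho_w\to\infty$ yields
\[
\rho_w(s)\sim\frac wk\left(\frac{(k+1)^{k+1}s^Q}{(Q+1)^{Q+1}}\right)^{1/k}.
\]
The exponent $Q/k$ is smallest at $w=D-1$, which proves (\ref{high}).
\end{IEEEproof}

\subsection{Source Powers and Directions}

The eigenvalue condition yields a guarantee in terms of the physical parameters.

\begin{corollary}
Let $D\ge2$, let the directions be separated modulo 2 by at least $\Delta>2/P$, and let the source powers lie in $[\sigma_{\min}^2,\sigma_{\max}^2]$. MDLgap is consistent if
\[
\frac{\sigma_{\max}^2}{\sigma_{\min}^2}\cdot\frac{P\Delta+2}{P\Delta-2}
<\rho_-\Big(\big(P-\tfrac2\Delta\big)\frac{\sigma_{\min}^2}{\sigma_0^2}\Big).
\]
\end{corollary}

\begin{IEEEproof}
The Montgomery--Vaughan inequality \cite{MV} places the eigenvalues of the Gram matrix of the $\mathbf a(u_i)$ in $[P-2/\Delta,P+2/\Delta]$. The nonzero eigenvalues of $\mathbf R-\sigma_0^2\mathbf I$ therefore lie between $(P-2/\Delta)\sigma_{\min}^2$ and $(P+2/\Delta)\sigma_{\max}^2$. Apply parts (a) and (c) of Theorem~\ref{thm:range}.
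\end{IEEEproof}

\section{Proposed Wideband Source Enumeration Scheme}\label{sec:new}

\subsection{Bias of Periodogram Averaging}

Wideband data raise a second difficulty: the ACM obtained by periodogram averaging \cite{LB,LB2} need not converge to the form (\ref{R}). With the inverse transform taken at $f_0$ over the visible region, its lag $k$ converges as $L\to\infty$ to
\[
\frac1{M\eta(k)}\sum_{m}\sum_{k'}\eta(k')r_m(k')\sinc(\alpha_mk'-k),
\]
up to a common factor, where $\sinc x=\sin(\pi x)/(\pi x)$.

Take sensors $\{0,1,3\}$, so that $P=4$, one unit-power source at broadside, and two bins $\alpha=1\pm\omega$ with equal noise power. The noise affects only lag zero. By Taylor expansion, the source contributes $1+\omega^2e(k)+O(\omega^4)$, where
\[
e(k)=-\frac{\pi^2k^2}6-\sum_{k'\ne k}\frac{(-1)^{k'-k}\eta(k')\,k'^2}{\eta(k)(k'-k)^2}.
\]
Here $e(0)=2/3$, $e(1)\approx-0.26$ and $e(2)\approx3.64$. For small $\omega>0$, lag 2 exceeds lag 0, so the source part of the limit has a smallest eigenvalue $-\vartheta<0$.

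At noise power $\vartheta$, the limiting ACM is positive semidefinite and singular. Its diagonal is constant and its entries differ in magnitude, so its rank $q$ is 2 or 3. Then $G_q\to\infty$ while $G_1$ stays bounded, and MDLgap over-estimates. The criterion below avoids this bias by using the exact steering vectors of each bin.

\subsection{Joint Residual Criterion}

Identify $\mathbf y\in\mathbb C^P$ with the polynomial $y(z)=\sum_{k<P}y_kz^k$, and put $z_m(u)=e^{j\pi\alpha_mu}$. Then $\mathbf a_m^H(u)\mathbf y=y(z_m(u))$. For candidate directions $\bm\xi\in[-1,1]^q$, let $V_m(\bm\xi)$ be the space of such polynomials that are divisible by
\[
c_m(z)=\prod_{t=1}^q\big(z-z_m(\xi_t)\big).
\]
It has dimension $P-q$, even if roots coincide. Let $\mathbf B_m(\bm\xi)$ be the orthogonal projector onto $V_m(\bm\xi)$, divided by $P-q$. Define
\[
J_q(\bm\xi)=\frac1M\sum_{m=1}^M\tr\big(\mathbf B_m(\bm\xi)\hat{\mathbf R}_m\big),\quad
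\hat J_q=\min_{\bm\xi}J_q(\bm\xi).
\]
Thus $\hat J_q$ is the mean power left after nulling $q$ directions in all bins. It is a wideband counterpart of $a_q$, and $\hat J_0$ is the measured mean sensor power.

Fix $1\le K\le P-1$ with $D\le K$. Given a threshold $\tau\ge0$, the proposed estimate is
\begin{equation}\label{est}
\hat D=\min\{q\in\{0,\dots,K\}:\hat J_q-\hat J_K\le\tau\}.
\end{equation}
Counting sources by fitting planewave subspaces goes back to \cite{WZ,VOK}, and summing projection residuals over bins is standard in wideband maximum likelihood \cite{DWM}. We apply these ideas to the co-array. Because $J_q(\bm\xi)$ is linear in the ACMs, its mean does not depend on $L$, and no individual ACM has to be accurate.

\subsection{Consistency Proof of the Joint Residual Criterion}

Let $\bar\sigma^2=M^{-1}\sum_m\sigma_{0,m}^2$. Since $\tr\mathbf B_m=1$,
\begin{equation}\label{mean}
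EJ_q(\bm\xi)=\bar\sigma^2+\frac1M\sum_{m}\sum_{i=1}^D\sigma_{i,m}^2\,
\mathbf a_m^H(u_i)\mathbf B_m(\bm\xi)\mathbf a_m(u_i).
\end{equation}
Define the margin
\[
\kappa=\min_{q<D}\min_{\bm\xi}EJ_q(\bm\xi)-\bar\sigma^2,
\]
with $\kappa=\infty$ if $D=0$. Every term in (\ref{mean}) is nonnegative, so making a source stronger never reduces $\kappa$.

\begin{lemma}\label{lem:margin}
Let $D\ge1$, and let $\ell_{D,m}$ be the $D$th largest eigenvalue of $\mathbf R_m$. Then
\begin{equation}\label{k1}
\kappa\ge\frac1{PM}\sum_m(\ell_{D,m}-\sigma_{0,m}^2).
\end{equation}
Next let $0<\gamma\le1/2$ and $\mathcal M=\{m:\gamma\le\alpha_m\le1-\gamma\}$. Suppose the directions are separated by at least $\Delta\in(0,2]$, and $M^{-1}\sum_{m\in\mathcal M}\sigma_{i,m}^2\ge\beta$ for each source. Then
\begin{equation}\label{k2}
\kappa\ge\beta(\gamma\Delta/2)^{2D-2}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
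Fix $q<D$ and $\bm\xi$. By counting dimensions, $V_m(\bm\xi)$ contains a unit vector in the span of the first $D$ eigenvectors of $\mathbf R_m$. Since $\mathbf R_m-\sigma_{0,m}^2\mathbf I$ is positive semidefinite, (\ref{k1}) follows.

The $D$ open intervals of radius $\Delta/2$ about the $u_i$ are disjoint. One of them, say the $i$th, contains no entry of $\bm\xi$. This $i$ does not depend on the bin. For $m\in\mathcal M$ and $u,u'\in[-1,1]$, the bound $\sin\pi x\ge2\min(x,1-x)$ on $[0,1]$ gives
\[
|z_m(u)-z_m(u')|\ge2\gamma|u-u'|.
\]
Hence $|c_m(\zeta)|\ge(\gamma\Delta)^q$ at $\zeta=z_m(u_i)$.

The polynomial $y(z)=c_m(z)\sum_{k<P-q}(z/\zeta)^k$ lies in $V_m(\bm\xi)$. Since $|c_m|\le2^q$ on the unit circle, Parseval's identity gives $\|\mathbf y\|^2\le4^q(P-q)$. Therefore
\[
\mathbf a_m^H(u_i)\mathbf B_m\mathbf a_m(u_i)\ge
\frac{|y(\zeta)|^2}{(P-q)\|\mathbf y\|^2}\ge(\gamma\Delta/2)^{2q}.
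\]
Insert this in (\ref{mean}) for $m\in\mathcal M$, and use $\gamma\Delta/2\le1$.
\end{IEEEproof}

The bound (\ref{k2}) depends only on the band-averaged power of each source. It covers harmonic sources and sources with disjoint spectra. The bins outside $\mathcal M$ may be spatially aliased.

Write $T=ML$ for the time-bandwidth product and $\bar\alpha=\max\{1,\alpha_1,\dots,\alpha_M\}$. Let $p\ge\max_mr_m(0)$ bound the sensor power. For $0<\delta<1$ set
\[
H=K\log(48\bar\alpha P^2)+\log\frac1\delta,\qquad
\varepsilon=20Np\sqrt{\frac{PH}T}.
\]

\begin{theorem}\label{thm:new}
Let $M,L\ge1$ and $T\ge H$. With probability at least $1-\delta$, the estimate (\ref{est}) satisfies $\hat D\le D$ for every $\tau\ge2\varepsilon$, and $\hat D\ge D$ for every $0\le\tau<\kappa-2\varepsilon$.

In particular, fix the array and take
\begin{equation}\label{tau}
\tau=\hat J_0\,T^{-1/2}\log T.
\end{equation}
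Consider any sequence of experiments with $T$ strictly increasing, $p$ and $\bar\alpha$ bounded, and $\kappa$ and $\bar\sigma^2$ bounded away from zero. With probability 1, $\hat D=D$ for all large $T$.
\end{theorem}

By (\ref{k1}), this covers every scene of Section~\ref{sec:gap}, whatever its dynamic range. By (\ref{k2}), it also covers $L=1$ and $M\to\infty$.

\begin{IEEEproof}
Put $Z_q(\bm\xi)=J_q(\bm\xi)-EJ_q(\bm\xi)$. We first show that, with probability at least $1-\delta$,
\begin{equation}\label{unif}
\max_{0\le q\le K}\ \sup_{\bm\xi}|Z_q(\bm\xi)|\le\varepsilon.
\end{equation}

\textit{Step 1: One linear statistic.} Let $\mathbf W_m$ be fixed Hermitian matrices with $\|\mathbf W_m\|_F\le b$, and put
\[
Z=\frac1M\sum_m\tr\big(\mathbf W_m(\hat{\mathbf R}_m-\mathbf R_m)\big).
\]
Let $w_m(k)=\sum_t[\mathbf W_m]_{t,t+k}$. Then
\[
\tr(\mathbf W_m\hat{\mathbf R}_m)=\frac1L\sum_l\mathbf x_{l,m}^H\mathbf C_m\mathbf x_{l,m},
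\]
where $[\mathbf C_m]_{n',n}=w_m(k)/\eta(k)$ if $k=d_n-d_{n'}$ has $|k|<P$, and the other entries are zero. By the Cauchy--Schwarz inequality,
\[
\|\mathbf C_m\|_F^2=\sum_{|k|<P}|w_m(k)|^2/\eta(k)\le Pb^2.
\]

Each quadratic form is a weighted sum of independent unit exponential variables. The weights are the eigenvalues of $\bm\Sigma_m^{1/2}\mathbf C_m\bm\Sigma_m^{1/2}$. Since $\|\bm\Sigma_m\|\le Np$, their Euclidean norm is at most $S=Np\sqrt P\,b$. The inequality $-\log(1-x)-x\le x^2/(2(1-|x|))$ for $|x|<1$ now gives
\[
\log Ee^{\theta TZ}\le\frac{T\theta^2S^2}{2(1-|\theta|S)},\qquad|\theta|<1/S.
\]
Chernoff's method \cite[Sec.~2.4]{BLM} then yields, for $t>0$,
\begin{equation}\label{tail}
\Pr\big\{|Z|>Np\sqrt P\,b\,(\sqrt{2t/T}+t/T)\big\}\le2e^{-t}.
\end{equation}

\textit{Step 2: Dependence on the directions.} Move one root of $c_m$ from $\zeta$ to $\zeta'$ on the unit circle. Denote the two spaces by $V,V'$ and their projectors by $\bm\Pi,\bm\Pi'$. Any $y\in V$ equals $(z-\zeta)f$ with $(z-\zeta')f\in V'$. In coefficients, $\mathbf y=(\mathbf U-\zeta\mathbf I)\mathbf f$, where $\mathbf U$ is the nilpotent shift on $\mathbb C^P$. Its finite Neumann series gives $\|\mathbf f\|\le P\|\mathbf y\|$. Thus $\mathbf y$ is within $P|\zeta-\zeta'|\,\|\mathbf y\|$ of $V'$. The two spaces have equal dimension, so
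\begin{align*}
\|\bm\Pi-\bm\Pi'\|_F^2&=2\|(\mathbf I-\bm\Pi')\bm\Pi\|_F^2\\
&\le2(P-q)P^2|\zeta-\zeta'|^2.
\end{align*}
Move the roots one at a time, and use $|z_m'|\le\pi\bar\alpha$ and $\sqrt2\pi<5$. This gives
\begin{equation}\label{lip}
\|\mathbf B_m(\bm\xi)-\mathbf B_m(\bm\xi')\|_F\le5\bar\alpha P^2\|\bm\xi-\bm\xi'\|_\infty.
\end{equation}
Also $\|\mathbf B_m(\bm\xi)\|_F\le1$.

\textit{Step 3: Chaining.} For $h=0,1,\dots$, choose a grid $\mathcal N_h\subset[-1,1]^q$ with covering radius at most $2^{-h}/(5\bar\alpha P^2)$ in the maximum norm and at most $(6\cdot2^h\bar\alpha P^2)^K$ points. We use (\ref{tail}) with $b=2^{1-h}$ and $t=(h+1)H$. For $h=0$, apply it to the values of $Z_q$ on $\mathcal N_0$. For $h\ge1$, apply it to the increment of $Z_q$ between each point of $\mathcal N_h$ and a nearest point of $\mathcal N_{h-1}$, as (\ref{lip}) permits.

Since $2^Ke^{-H}\le1/2$, the total failure probability over all $q$ and $h$ is at most
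\[
2(K+1)\sum_{h\ge0}\frac{(6\cdot2^h\bar\alpha P^2)^K}{e^{(h+1)H}}
\le\frac{4(K+1)}{8^K}\,\delta\le\delta.
\]
Outside this event, summing increments and using $H\le T$ bounds $|Z_q|$ on every grid by
\[
(1+\sqrt2)Np\sqrt{PH/T}\sum_{h\ge0}(h+1)2^{1-h}\le\varepsilon,
\]
because the series equals 8. The grids are dense and $Z_q$ is continuous, which proves (\ref{unif}). Assume this event from now on.

\textit{Case 1: Over-estimation.} For $D\le q\le K$, let $\bm\xi$ include all the true directions. Every source term in (\ref{mean}) then vanishes, so $\min_{\bm\xi}EJ_q=\bar\sigma^2$ and $|\hat J_q-\bar\sigma^2|\le\varepsilon$. Hence $\hat J_D-\hat J_K\le2\varepsilon$, and $\tau\ge2\varepsilon$ implies $\hat D\le D$.

\textit{Case 2: Under-estimation.} For $q<D$ we have $\hat J_q\ge\bar\sigma^2+\kappa-\varepsilon$. Hence $\hat J_q-\hat J_K\ge\kappa-2\varepsilon$, and $\tau<\kappa-2\varepsilon$ implies $\hat D\ge D$.

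Finally take $\delta=T^{-2}$, so that $\varepsilon=O(\sqrt{T^{-1}\log T})$. On the event (\ref{unif}), $\bar\sigma^2-\varepsilon\le\hat J_0\le p+\varepsilon$. The threshold (\ref{tau}) therefore lies in $[2\varepsilon,\kappa-2\varepsilon)$ for large $T$. The Borel--Cantelli lemma completes the proof.
\end{IEEEproof}

\subsection{Optimality}

Suppose all bins lie in $[\gamma,1-\gamma]$, and let $W=\max_{n,n'}|d_n-d_{n'}|$ be the aperture. Let $\mathcal S$ be the class of scenes with at most $K$ sources, separation at least $\Delta$, sensor power at most $p=1$ in each bin, and band-averaged power at least $\beta$ for each source.

\begin{theorem}\label{thm:opt}
Let $0<\beta\le4^{-K}$, $0<\Delta\le1/K$ and $0<\delta\le1/8$.

(a) With $\tau=2\varepsilon$, the estimate (\ref{est}) errs with probability at most $\delta$ throughout $\mathcal S$ if
\[
ML>\frac{6400N^2PH}{\beta^2(\gamma\Delta/2)^{4K-4}}.
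\]

(b) If any estimator errs with probability at most $\delta$ throughout $\mathcal S$, then
\[
ML\ge\frac{\log(1/(4\delta))}{4N^2\beta^2(\pi W\Delta)^{4K-4}}.
\]

(c) If the co-array has no holes, so that $W=P-1$, then some scene with $P$ sources and some scene with $P-1$ sources produce identically distributed data. For such arrays the restriction $D\le P-1$ cannot be relaxed.
\end{theorem}

For a fixed array, $K$ and $\gamma$, the necessary and sufficient time-bandwidth product is therefore of order
\[
\beta^{-2}\Delta^{-(4K-4)}\log(1/\delta),
\]
however it is divided between bins and snapshots. The threshold in (a) uses neither $\beta$ nor $\Delta$. The proof of (b) uses flat spectra and a known noise power, so unknown spectra cost only a constant factor. That proof adapts the moment matching construction from line spectral estimation \cite{LiuZhang,Positive}. Part (c) extends across a band the narrowband ambiguity behind Pisarenko's decomposition \cite{Pisarenko}.

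\begin{IEEEproof}
\textit{Part (a).} The hypothesis implies $T\ge H$ and, by (\ref{k2}), $4\varepsilon<\beta(\gamma\Delta/2)^{2K-2}\le\kappa$. Apply Theorem~\ref{thm:new}.

\textit{Part (b).} For $0\le i\le2K-2$, give the direction $-1+i\Delta$ the power $\beta\binom{2K-2}{i}$ in every bin. One scene consists of the $K$ even indices, and the other of the $K-1$ odd indices. With noise power $1/2$, both belong to $\mathcal S$. By the binomial theorem, their correlations at a lag $|k|\le W$ differ in magnitude by
\[
\beta|1-e^{-j\pi\alpha_mk\Delta}|^{2K-2}\le\beta(\pi W\Delta)^{2K-2}.
\]
Let $\bm\Sigma,\bm\Sigma'$ be the two covariances in one bin, and $\mathbf E=\bm\Sigma'-\bm\Sigma$. For one snapshot, the two Kullback--Leibler divergences sum to
\[
\tr(\bm\Sigma^{-1}\mathbf E\bm\Sigma'^{-1}\mathbf E)\le4\|\mathbf E\|_F^2.
\]
For all the data, therefore, $\mathrm{KL}\le4TN^2\beta^2(\pi W\Delta)^{4K-4}$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ \cite[Lemma~2.6]{Tsybakov}. Comparing this with $2\delta$ proves the claim.

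\textit{Part (c).} For small $\omega>0$, take $u_i=i\omega$ and $\theta_i=\pi\alpha_mu_i$, where $0\le i\le2P-2$. Let $b_{i,m}$ be the mean over $[0,2\pi]$ of
\[
\prod_{t\ne i}\frac{\sin((\theta-\theta_t)/2)}{\sin((\theta_i-\theta_t)/2)}.
\]
These functions form the Lagrange basis for trigonometric polynomials of degree at most $P-1$. Interpolating $e^{-jk\theta}$ and taking means gives
\[
\sum_ib_{i,m}e^{-jk\theta_i}=1_{\{k=0\}},\qquad|k|<P.
\]
As $\omega\to0$, the mean of the numerator tends, uniformly in $m$, to the positive mean of $\sin^{2P-2}(\theta/2)$. The denominator has $2P-2-i$ negative factors. Hence $(-1)^ib_{i,m}>0$ for small $\omega$.

Give the $P$ even directions the powers $b_{i,m}$, with noise power 1. Give the $P-1$ odd directions the powers $-b_{i,m}$, with noise power 2. These two scenes have the same $\bm\Sigma_m$ in every bin.
\end{IEEEproof}

\section{Numerical Examples}

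The values in this section are evaluations of the formulas above, not simulations. They use the 6-sensor array of \cite{LB}, for which $P=14$.

\subsection{Two closely spaced sources}

Take two narrowband sources, each with sensor level SNR 0~dB. For directions $0$ and $0.05$, the signal eigenvalues exceed the noise by approximately $14(1\pm0.811)$. Then $g_1\approx9.70$ and $g_2\approx1.11$, so MDLgap converges to one source although the powers are equal. For directions $0$ and $0.3$, we get $g_1\approx3.46$ and $g_2\approx6.51$, so it is consistent. Both outcomes agree with \cite[Fig.~2]{LB}. Theorem~\ref{thm:scene} shows that the first failure persists however many snapshots are collected. The estimate (\ref{est}) with threshold (\ref{tau}) is consistent in both scenes.

\subsection{More sources than sensors}

Table~\ref{tab} evaluates (\ref{rhow}) for $D=9$. For orthogonal steering vectors, the four positive values of $s$ correspond to sensor level SNRs of $-10$, $0$, $10$ and $20$~dB for the weakest source. Both candidates in $\rho_-$ are needed. The worst scene has one strong source and eight weak ones at low SNR, and eight strong sources and one weak one at high SNR.

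\begin{table}[t]
\centering
\caption{Guaranteed dynamic range of MDLgap for $P=14$, $D=9$}
\label{tab}
\begin{tabular}{c|ccccc}
$s$ & $\to0$ & $1.4$ & $14$ & $140$ & $1400$\\ \hline
$\rho_1$ & 1.15 & 1.36 & 3.10 & 16.7 & 112\\
$\rho_8$ & 1.56 & 2.27 & 6.62 & 23.0 & 66.4\\
$\rho_-$ (dB) & 0.6 & 1.3 & 4.9 & 12.2 & 18.2
\end{tabular}
\end{table}

\section{Conclusion}

This paper gives a necessary and sufficient condition for the consistency of MDLgap and determines its sharp dynamic range limits, answering the question of Liu and Buck. A joint residual criterion removes those limits. It counts up to $P-1$ wideband sources with unknown spectra from as little as one snapshot per bin, and it needs the optimal order of time-bandwidth product for a fixed array. The constants in Theorem~\ref{thm:opt} are conservative, and their dependence on the array size is not claimed to be optimal. Computing $\hat J_q$ is a nonconvex problem, and a grid search costs time exponential in $q$. Whether an algorithm polynomial in $P$ can attain the same rate remains open.

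\end{document}
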